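# ScoutRank: The Exact Price of the Iterated Logarithm in Online Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank asks for the best list of $K$ out of $L$ items, using clicks as feedback. De la Peña and Zou (2020) gave the TopRank algorithm an iterated-logarithm boundary. Their regret bound charges $6w_{ij}\log\log n$ for each relevant pair of items, where $w_{ij}$ is the inverse relative gap. We determine how far this can be improved at fixed confidence. With $w=\max w_{ij}$, the optimal worst-case regret is $(1+o(1))\,w\log\log w$: the iterated logarithm is needed for one pair only, with constant exactly 1. We prove the lower bound for all algorithms and attain it in the full click model of TopRank. We also identify the order of the second term, and show that no change of TopRank's edge criterion can reach the optimum when there are many items.

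## 1. Introduction

In online learning to rank, a learner repeatedly displays a list and observes clicks. Zoghi et al. [3] treated the cascade and position-based click models with a single algorithm. Lattimore et al. [2] weakened their assumptions and introduced TopRank, which orders two items once their click difference crosses a boundary. De la Peña and Zou [1] replaced that boundary by the mixture boundary of Robbins and Siegmund [4]. At fixed confidence, their TopRank+ reduces the charge for each pair from $\log n$ to $\log\log n$.

The closest results on whether this charge is needed concern best-arm identification. Farrell [5] showed that finding the sign of an unknown mean requires an iterated logarithm. Chen and Li [6] showed that the sample complexity of finding the best arm needs this term only for the smallest gap. Their gap-entropy conjecture has recently been proved [7, 8]. These results count samples of individual arms, and hold up to constant factors. For bandit regret, horizon-free bounds at fixed confidence appear in [9], and [10] treats fixed gaps with vanishing error probability.

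We find the exact iterated-logarithm term for the regret of ranking. To our knowledge the sharp result is new even for $K=1$, the Bernoulli bandit. Two ideas come from earlier work: counting scales in the lower bound [5, 6], and estimating the scale of the gaps separately from verifying the order [6]. Ranking adds new difficulties. Testing one pair incurs regret at every other position, a wrong provisional order may lose a constant in every round, and positions may be clicked at arbitrarily different rates.

## 2. TopRank and TopRank+

### 2.1. Algorithm

Let $1\le K<L$. In round $t$ the learner chooses a permutation $A_t$ of the items. Given the past and $A_t=a$, position $k$ is clicked with probability $v(a,k)$. Clicks within a round may be dependent. The items have unknown attractiveness, and for the analysis we number them so that
$$\alpha(1)>\dots>\alpha(K)>\alpha(K+1)\ge\dots\ge\alpha(L)>0 .$$
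Let $v_k^*$ be the value of $v(\cdot,k)$ at the identity permutation. Write $a^{ij}$ for $a$ with items $i$ and $j$ exchanged. We use the assumptions of [1, 2].

**Assumption 1.** $v(a,k)=0$ for $k>K$.

**Assumption 2.** $r(a):=\sum_{k\le K}(v^*_k-v(a,k))\ge0$ for every $a$.

**Assumption 3.** If $a(k)=i$ and $\alpha(i)\ge\alpha(j)$, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(a^{ij},k)$.

**Assumption 4.** If $a(k)=k$, then $v(a,k)\ge v_k^*$.

The last two assumptions give
$$a(k)\le k\quad\Longrightarrow\quad v(a,k)\ge v_k^*. \tag{1}$$
A *document-based* instance has independent clicks and $v(a,k)=\alpha(a(k))$ for $k\le K$. It satisfies all four assumptions.

TopRank keeps a graph of edges "$i$ above $j$". The items with nothing above them form the first block. They are removed, and the process is repeated to form further blocks. Each block is displayed in uniformly random order. An edge is added when the accumulated click difference of two items sharing a block crosses a boundary.

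### 2.2. Regret Analysis

Let $\mathcal R_n=\sum_{t\le n}r(A_t)$ and $\mathcal P=\{(i,j):i\le K,\ i<j\}$. Define
$$w_{ij}=\frac{\alpha(i)+\alpha(j)}{\alpha(i)-\alpha(j)},\qquad w=\max_{\mathcal P}w_{ij},\qquad W=\sum_{\mathcal P}w_{ij},\qquad \ell=\log\log\max(w,16).$$
Theorem 1′ of [1] states that
$$E\mathcal R_n\le \delta nKL^2+|\mathcal P|+6W\Big(\log\log n+\tfrac52\log\log\log n+C_1(\delta)\Big). \tag{2}$$
The constant $C_1(\delta)$ contains $\log(1/\delta)$, so the gain over TopRank disappears at $\delta=1/n$. At fixed $\delta$ the first term is linear in $n$, and the content of (2) is the regret outside a failure event. We therefore study bounds on $\mathcal R_n$ that hold with probability $1-\delta$.

Write $\ell_n=\log\log n$, and let $\Phi$ be the standard normal distribution function. In the lower bounds, algorithms may know $n$.

**Theorem 1.** *Fix $K<L$, $\delta\in(0,1/2)$ and $z<\Phi^{-1}(1-2\delta)$. For all large $n$, every algorithm has a document-based instance with $n^{1/5}\le w\le n^{2/5}$ on which*
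$$\Pr\Big(\mathcal R_n>w\big(\ell_n+z\sqrt{2\ell_n}\big)\Big)>\delta .$$

Call an algorithm *committing* if it plays uniformly random lists until it names a pair "$i$ above $j$", and respects that pair afterwards. TopRank is committing under any edge criterion that keeps its graph acyclic, even one that uses all the data.

**Theorem 2.** *Fix $K<L$, $\delta\in(0,L^{-2})$ and $\varepsilon>0$, and let $\kappa=\frac{3(L-K)}{K(2K+1)}$. For all large $n$, every committing algorithm has a document-based instance with $n^{1/5}\le w\le n^{2/5}$ on which*
$$\Pr\big(\mathcal R_n>(1-\varepsilon)\kappa w\ell_n\big)>\delta .$$
*For $K=1$ this instance has $\kappa w=W$.*

**Theorem 3.** *There is a universal constant $C$ with the following property. Given only $K$, $L$ and $\delta\in(0,1)$, the ScoutRank algorithm of Section 5 satisfies, on every instance obeying Assumptions 1–4, with probability at least $1-\delta$,*
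$$\sup_n\mathcal R_n\le w\Big(\sqrt{\ell}+\sqrt{\log(2/\delta)}\Big)^2+CW\log(L/\delta). \tag{3}$$

Adding $\delta nK$ to the right side of (3) bounds $E\mathcal R_n$, as in (2). The coefficient of the iterated logarithm falls from $6W$ to $w$.

For fixed $K,L,\delta$, the right side of (3) is $w(\ell+\bar z\sqrt{2\ell}+O(1))$ with $\bar z=\sqrt{2\log(2/\delta)}$. In Theorem 1, $\ell=\ell_n+O(1)$. Hence the leading terms match, and for $\delta<1/4$ the second terms have the same order. The ratio of their coefficients tends to 1 as $\delta\to0$.

## 3. Boundary Crossing

The first lemma contains standard line-crossing inequalities (see [12] for this method). We write $E_{t-1}$ for expectation given the history before round $t$.

**Lemma 1.** *Let $X_t$ be adapted with $|X_t|\le1$. Put $S_t=\sum_{s\le t}X_s$, $Q_t=\sum_{s\le t}X_s^2$ and $D_t=\sum_{s\le t}E_{s-1}X_s$. For $y>0$, each of the following holds for all $t$ with probability at least $1-e^{-y}$.*

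*(a) For fixed $b>0$ and a fixed sign, $\pm(S_t-D_t)\le Q_t/(2b)+(b+1)y$.*

*(b) For fixed $b\ge2$ and a fixed sign, $\pm(S_t-D_t)\le Q_t/b+by$.*

*(c) If $X_t\ge0$, then for fixed $\lambda\in(0,1]$, $S_t\le(1+\lambda)D_t+y/\lambda$.*

*Proof.* For $|z|\le\lambda<1$ we have $\log(1+z)\ge z-z^2/(2(1-\lambda))$. With $\lambda=1/(b+1)$, it follows that $\exp(\pm\lambda(S_t-D_t)-\lambda Q_t/(2b))$ is a supermartingale. Ville's maximal inequality gives (a). Applying (a) with $b-1$ gives (b). For (c), use $E_{t-1}e^{\lambda X_t}\le\exp((\lambda+\lambda^2)E_{t-1}X_t)$. ∎

The second lemma says that a test cannot stop quickly at many scales. Let $\mathcal W_n$ consist of the numbers $n^{1/5}\ell_n^{2j}$, $j=0,1,\dots$, that are at most $n^{3/10}$. Then $|\mathcal W_n|\ge\log n/(20\log\ell_n)$.

**Lemma 2.** *Fix $z\in\mathbb R$ and $\varepsilon>0$, and put $I=\ell_n+z\sqrt{2\ell_n}$. For each $n$, let $P_0$ and $P_w$, $w\in\mathcal W_n$, be laws of a sequence of observations, and let $\tau$ be a possibly randomized stopping time. Let $G_w$ be the log-likelihood ratio of $P_w$ to $P_0$ on the first $m_w\le w^2\ell_n^4$ observations. Suppose that $(G_w-I)/\sqrt{2I}$ tends in law to $N(0,1)$ under $P_w$, uniformly in $w$. Then, for all but a vanishing fraction of $w\in\mathcal W_n$,*
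$$P_w(w^2<\tau\le m_w)\le\Phi(z)+\varepsilon .$$

*Proof.* The events $F_w=\{w^2<\tau\le m_w\}$ are disjoint. Choose $z'>z$ with $\Phi(z')<\Phi(z)+\varepsilon/2$. If the conclusion fails at $w$ and $n$ is large, then $F_w\cap\{G_w\le I-z'\sqrt{2I}\}$ has $P_w$-probability at least $\varepsilon/3$. Changing measure,
$$P_0(F_w)\ge\frac\varepsilon3e^{-I+z'\sqrt{2I}}=\frac{\exp\big((z'-z)\sqrt{2\ell_n}-O(1)\big)}{\log n}.$$
These probabilities sum to at most 1, so there are $o(|\mathcal W_n|)$ such $w$. ∎

## 4. Lower Bounds

Put $p=1/\ell_n$, $\rho_w=\frac{w+1}{w-1}$ and $\bar w=n^{2/5}$.

Suppose $q=p(1+O(1/w))$. By Taylor expansion, the log-likelihood ratio of one Bernoulli$(q)$ observation against Bernoulli$(p)$ is bounded by $O(1/w)$ and has mean
$$\frac{(q-p)^2}{2p(1-p)}\,(1+O(1/w)). \tag{4}$$
Its variance is asymptotic to twice its mean. By Lindeberg's theorem, the normality hypothesis of Lemma 2 therefore holds in both proofs below once the total mean is $I+O(1)$.

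### 4.1. All algorithms

*Proof of Theorem 1.* Give $K-1$ items fixed distinct attractiveness values in $(1/2,1)$. Give one item the value $p$, a *special* item the value $q$, and all other items the value $p/2$. Let $P_0$, $P_w$ and $\bar P$ correspond to $q=p$, $q=p/\rho_w$ and $q=p\rho_{\bar w}$. For large $n$, the last two have largest inverse gaps $w$ and $\bar w$.

Suppose that an algorithm meets the bound with probability at least $1-\delta$ under $\bar P$ and under every $P_w$, $w\in\mathcal W_n$. Let $\tau$ be the number of the first $n$ rounds in which the special item is displayed. This is a randomized stopping time for that item's sequence of clicks.

Under $\bar P$, the event $\tau\le n/2$ forces regret at least $np/\bar w>\bar wI$. It thus has probability at most $\delta$. On the first $\lfloor w^2\rfloor$ observations, the relative entropy between $P_w$ and $\bar P$ is $O(p)$. Pinsker's inequality gives $P_w(\tau\le w^2)\le\delta+o(1)$.

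Under $P_w$ we have $\mathcal R_n\ge2p\tau/(w+1)$. With $m_w=\lfloor w(w+1)I/(2p)\rfloor$, we get $P_w(\tau\le m_w)\ge1-\delta$. Therefore
$$P_w(w^2<\tau\le m_w)\ge1-2\delta-o(1)\qquad\text{for all }w\in\mathcal W_n.$$
By (4), the mean of $G_w$ is $I/(1-p)+o(1)=I+O(1)$. Since $\Phi(z)<1-2\delta$, this contradicts Lemma 2. ∎

The proof shows more: an algorithm that meets the bound under $\bar P$ violates it at almost every scale in $\mathcal W_n$.

### 4.2. TopRank with any criterion

*Proof of Theorem 2.* Under $P_w$ let $\alpha(i)=p\rho_w^{\max(K+1-i,0)}$. Under $P_0$ let all items have attractiveness $p$. The observations are independent uniform lists with their clicks, and $\tau$ is the time at which a pair is named. Suppose the algorithm meets the bound with probability at least $1-\delta$ on every document-based instance in the stated range.

For each ordered pair $(i,j)$, relabel $P_{\bar w}$ so that $j$ is among the best $K$ items and $i$ is not. Every list with $i$ above $j$ then has regret at least $2p/\bar w$. So this pair is named by time $n/2$ with probability at most $\delta$. Pinsker's inequality, as before, gives
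$$P_w(\tau\le w^2)\le L(L-1)\delta+o(1).$$

Under $P_w$, the mean regret of a uniform round and its relative entropy from $P_0$ are asymptotic to
$$\frac{L-K}{L}\cdot\frac{2p}{w}\sum_{m=1}^Km\qquad\text{and}\qquad\frac KL\cdot\frac{2p}{w^2}\sum_{m=1}^Km^2,$$
respectively. Their ratio is $\kappa w$.

Choose $z$ with $\Phi(z)<1-L^2\delta$. Let $m_w=O(w^2\ell_n^2)$ be the largest number of rounds with total relative entropy at most $I$. By Chebyshev's inequality, $m_w$ uniform rounds have regret $(1+o(1))\kappa w\ell_n$ in probability. Hence $P_w(\tau\le m_w)\ge1-\delta-o(1)$. It follows that $P_w(w^2<\tau\le m_w)\ge1-L^2\delta-o(1)$ for all $w\in\mathcal W_n$, which contradicts Lemma 2. ∎

## 5. Refinement

### 5.1. Algorithm

If $w$ were roughly known, TopRank's boundary would only need to cover a short range of scales, and no iterated logarithm would appear. ScoutRank pays the iterated logarithm once, to learn that range. It sorts provisionally and runs a single test by occasionally swapping adjacent positions. Keeping the swaps rare avoids the factor 2 lost by balanced exploration (compare [11]).

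The algorithm keeps a *frame*, an integer $x$ and a *level* $B$. The frame is an ordered partition of the items into *cells*. Every list played is *consistent*, meaning that it displays the cells in order. A position $k\le K$ is *open* if positions $k$ and $k+1$ belong to the same cell. Let $O$ be the set of open positions, and let $c_i$ indicate that item $i$ is clicked at an open position.

Initially there is one cell, $B=2$ and $x=x_0=\lceil10^4L^2/\delta\rceil$. Put $\Lambda=10\log x$, $M=2^x$ and $\gamma=1/x$. We repeatedly use
$$L^2\le x/10^4,\qquad100\le\Lambda\le\sqrt x,\qquad L!\,x^{50}\le M .$$

A **TopRank round at level $B$** uses statistics $S_{ij},N_{ij}$. Its *window* is the set of powers of two in $[B,M^3B]$. The graph is recomputed in each round. Within a cell, it has the edge "$i$ above $j$" when
$$S_{ij}>\min_{b\text{ in the window}}\big(N_{ij}/b+b\Lambda\big).$$
Divide each cell into blocks as in Section 2.1. If a cycle halts this process, the remaining items of the cell form one block. Order each block uniformly at random. Let $U_{ij}=c_i-c_j$ if $i,j$ share a block, and $U_{ij}=0$ otherwise. Add $U_{ij}$ to $S_{ij}$ and $|U_{ij}|$ to $N_{ij}$.

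A **probe** modifies such a round before the list is shown. Independently draw $k$ uniformly from $O$ and $\xi\sim\mathrm{Bernoulli}(\gamma)$. If position $k$ is a block by itself, swap positions $k$ and $k+1$ when $\xi=1$, and record
$$Y=(\gamma-\xi)\,\mathbf 1\{\text{position }k\text{ is clicked}\}.$$
Otherwise make no swap and set $Y=0$. In rounds without a probe, $Y=0$ as well.

There are four procedures. Each new call starts with fresh statistics.

**Sort.** Play TopRank rounds at level $B$, without probes. *Abort* when some $N_{ij}\ge M^6B^2/4$.

**Wait.** Play uniform consistent lists until an open position is clicked. Let $T$ be the number of rounds used.

**Split.** Play uniform consistent lists and total $c_i$ for each item. Checkpoint $s=0,1,\dots,M$ occurs after $4^sT$ of Split's own rounds. At a checkpoint, order each cell by these totals. If two consecutive totals differ by more than $7x^32^s$, finish and propose one such cut. If checkpoint $M$ gives no cut, finish without one.

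**Scout.** In its round $t$, put $f_t=x^{-6}\sqrt{t/T}$. If $x^{20}$ divides $t$, give the round to Split. Otherwise play a TopRank round at level $\max(B,f_t)$, with a probe. Let $Z_t=\sum Y$, $Q_t=\sum Y^2$ and $b_s=(1+\gamma)^s$. Stop when Split finishes or when
$$Z_t>f_t+\min_{1\le s\le M^2}\Big(\frac{Q_t}{2b_s}+(b_s+1)(\Lambda+\log s)\Big). \tag{5}$$
On stopping, set $B\leftarrow\max(B,f_t)$.

---

**ScoutRank Algorithm**

Run Sort. If it aborts, set $B\leftarrow M^2B$ and repeat the following *epoch*:

1. Run Wait.
2. Run Scout, with a new call of Split.
3. Run Sort. If it aborts, set $B\leftarrow M^2B$.
4. Complete the call of Split. Make its cut, or double $x$ if it found none.

---

A Sort that does not abort runs forever. The term $\log s$ in (5) is the iterated logarithm.

### 5.2. Regret Analysis

A frame is *correct* if the identity permutation is consistent with it. An edge "$i$ above $j$" is correct if $i<j$. Lemmas 3–9 assume a correct frame, and their probabilities are conditional on the history before the calls concerned. The *cost* of a set of rounds is the sum of $E_{t-1}r(A_t)$ over them. For a single round we write $E$ for $E_{t-1}$.

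If $i<j$ share a block, the law of the list is invariant under their exchange, with or without a probe. As in Lemma 1 of [2], Assumption 3 then gives
$$EU_{ij}=E\sum_{k\in O}\mathbf 1\{A(k)=j\}\big(v(A^{ij},k)-v(A,k)\big), \tag{6}$$
with all terms nonnegative. It also gives $Ec_i\ge\frac{\alpha(i)}{\alpha(j)}Ec_j$, so that
$$EU_{ij}\ge E(c_i+c_j)/w_{ij}\ge E|U_{ij}|/w_{ij}\qquad\text{if }(i,j)\in\mathcal P. \tag{7}$$
Both statements apply to uniform consistent lists, with the cells as blocks.

A position $k\le K$ that is not open is the last of its cell, so it holds an item numbered at most $k$. Put $u=\sum_{k\in O}v_k^*$. By (1) and Assumption 2, every consistent $a$ satisfies
$$0\le r(a)\le u-\sum_{k\in O}v(a,k). \tag{8}$$
In particular, a round has at most $u$ open clicks in expectation. If $u=0$, Wait runs forever with no regret. So assume $u>0$, and fix $k^*\in O$ with $v^*_{k^*}\ge u/L$.

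Let $\pi_i=Ec_i$ under a uniform consistent list. By (6), $\pi_i$ is nonincreasing within each cell. Let $g$ be the largest difference $\pi_i-\pi_j$ within a cell, and put
$$\beta=u/g,\qquad\beta'=\min(\beta,2^M).$$

**Lemma 3.** *(a) $\max_i\pi_i\ge u/L^2$ and $1\le\beta\le L^2w$.*

*(b) In a consistent list, exchanging the item at an open position with another item of its cell changes the click probability there by at most $L!\,g$. Hence $|EY|\le L!\,g$.*

*(c) Every consistent list has regret at most $L\cdot L!\,g$. A uniform one has mean regret at most $Lg$.*

*Proof.* The best item $h$ in the cell of position $k^*$ satisfies $h\le k^*$. So $\pi_h\ge u/L^2$ by (1), and $g\ge\pi_h/w$ by (7). Also $g\le u$ by (8). This proves (a).

Each consistent list has probability at least $1/L!$ in (6), which proves (b).

For (c), let $h$ be the best item in the cell of $j=a(k)$. By (1), $v_k^*-v(a,k)\le v(a^{hj},k)-v(a,k)$. Sum over $k\in O$ and use (8). Then (b) gives the first claim, and (6) gives the second. ∎

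**Lemma 4.** *In a TopRank round whose edges are all correct,*
$$Er(A)\le\sum_{\mathcal P}EU_{ij}+\frac{EY}{1-\gamma},\qquad0\le EY^2\le\frac w2EY .$$
*If the round has a probe, then also $\sum_{\mathcal P}EU_{ij}+EY\ge u/(x^2w)$.*

*Proof.* When a block is formed, the best remaining item of the cell has nothing above it and joins the block. Its number is at most the block's first position.

Consider an open position $m$ holding item $j$, other than a position into which the probe has moved an item upward. The best item $h$ of $j$'s block satisfies $h\le m$. So $v_m^*-v(A,m)\le v(A^{hj},m)-v(A,m)$. By (6), these positions contribute at most $\sum_{\mathcal P}EU_{ij}$.

Now condition on the probe choosing a singleton position $k$. Let $p$ and $q$ be its mean click probabilities without and with the swap. Its item is numbered at most $k$ and is better than all later items of the cell. Hence $p\ge v_k^*$ and $p-q\ge(p+q)/w$. The remaining regret is at most $\gamma(p-q)$, while
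$$E[Y\mid k]=\gamma(1-\gamma)(p-q),$$
$$E[Y^2\mid k]=\gamma(1-\gamma)\big(\gamma p+(1-\gamma)q\big)\le\gamma(1-\gamma)\frac{p+q}2 .$$
This proves the first two claims.

If $k^*$ is a singleton, then $EY\ge\gamma(1-\gamma)u/(L^2w)$. Otherwise the best item $h$ of its block has $Ec_h\ge(1-\gamma)u/L^2$, and (7) applies to $h$ and any other item of that block. Either case gives the last claim. ∎

Let $D_{ij}$ be the sum of $E_{t-1}U_{ij}$ so far in the current call.

**Lemma 5.** *At the start of Sort or Scout, fix a set of at most $6x$ powers of two, each at least 2. With probability at least $1-x^{-8}$, we always have $N_{ij}\le2w_{ij}D_{ij}+\Lambda$ on $\mathcal P$, and every round whose window lies in this set has the following properties.*

*(a) All edges are correct.*

*(b) Suppose $(i,j)\in\mathcal P$ share a block, and some $b$ in the window satisfies $b\ge8w_{ij}$ or $b^2\ge N_{ij}$. Then $D_{ij}\le5b\Lambda$ after the round.*

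*Proof.* The bound on $N_{ij}$ follows from Lemma 1(c) and (7). Lemma 1(b) gives $|S_{ij}-D_{ij}|\le N_{ij}/b+b\Lambda$ for all pairs and all $b$ in the set. The total failure probability is at most $L^2(6x+1)x^{-10}\le x^{-8}$.

Since $D_{ji}\le0$ for $i<j$, (a) follows. Items sharing a block thus have no edge between them, so before the round $D_{ij}\le2N_{ij}/b+2b\Lambda$. If $N_{ij}\le b^2$, this is at most $2b+2b\Lambda$. If $b\ge8w_{ij}$, the bound on $N_{ij}$ gives $D_{ij}\le4b\Lambda+4\Lambda/b$. The round adds at most 1. ∎

**Lemma 6.** *Suppose $2\le B\le\max(2,w/L^2)$. With probability at least $1-x^{-8}$, Sort costs at most $\min(90\Lambda W,\ 5\Lambda L^2M^3B)$, and it aborts only if $w>M^3B/x$.*

*Proof.* For $(i,j)\in\mathcal P$, take the least $b\ge8w_{ij}$ in the window. If there is none, take the largest $b$, for which $b^2\ge M^6B^2/4\ge N_{ij}$ before each round. In both cases $b\le\max(2B,16w_{ij})$ and $b\le M^3B$. Lemmas 4 and 5 give the cost bound.

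If $w\le M^3B/x$, then $b\le16M^3B/x$. Lemma 5 then gives $N_{ij}\le161\Lambda M^6B^2/x^2$ on $\mathcal P$. If $j,j'>K$ and $U_{jj'}\ne0$, their block contains an item $h\le K$, and $|U_{jj'}|\le|U_{hj}|+|U_{hj'}|$. So every count is at most $322L\Lambda M^6B^2/x^2<M^6B^2/4$. ∎

**Lemma 7.** *With probability at least $1-3x^{-4}$, the following hold in an epoch.*

*(a) $x^{-4}\le uT\le x^4$.*

*(b) Any proposed cut is correct. If checkpoint $s$ gives no cut, then $4^sTg\le x^42^s$ and $2^s\le x^8\beta$.*

*(c) Split needs at most $4x^{16}\beta'^2T$ rounds to finish, and at least $\beta'^2T/x^2$.*

*Proof.* Each round of Wait succeeds with conditional probability between $u/L^2$ and $u$. So (a) fails with probability at most $x^{-4}+\exp(1-x^4/L^2)\le2x^{-4}$.

Given (a), each total at checkpoint $s$ has mean at most $x^44^s$. Apply Lemma 1(b,c) with $y=2x$, $b=x^22^s$ and $\lambda=1$. All totals are then within $3x^32^s$ of their means, except with probability $3L(M+1)e^{-2x}\le x^{-4}$.

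Across a proposed cut, the means differ by more than $x^32^s$. So the cut is correct, and $2^s\ge\beta/x$. If there is no cut, then $4^sTg\le(7(L-1)+6)x^32^s\le x^42^s$, and (a) gives $2^s\le x^8\beta$. The finishing checkpoint therefore satisfies $\beta'/x\le2^s\le2x^8\beta'$. ∎

Call an epoch *light* if $\beta'\le w/M$, and *heavy* otherwise.

**Lemma 8.** *In a light epoch, on the event of Lemma 7, Wait, Scout and Split together cost at most $w/x^2$. Scout stops with $f_t\le w/x$.*

*Proof.* Scout lasts at most $4x^{36}\beta'^2T$ rounds, so $f_t\le2x^{12}\beta'\le w/x$. The three procedures together last at most $12x^{36}\beta'^2T$ rounds. By Lemma 3(c), each round costs at most $L\cdot L!\,u/\beta$, whether or not its edges are correct. The total is at most $L!\,x^{41}\beta'\le w/x^2$. ∎

The next lemma produces the leading term. Put $d=\log(3/(2\delta))$, so that $d\le\Lambda/10$.

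**Lemma 9.** *Suppose a heavy epoch starts with $w\ge M$ and $B\le w/L^2$. On the event of Lemma 7, and outside a further event of probability $x^{-4}+2\delta/3$, Scout stops with $w/M^2\le f_t\le w/x$. Moreover, Wait and Scout together cost at most*
$$w(\sqrt\ell+\sqrt d)^2+94\Lambda W .$$

*Proof.* Call a round of Scout *early* if $f_t<w/M^2$, and *late* if $w/M^2\le f_t\le w/x$. Steps 1–3 concern these rounds. Step 4 shows that there are no others.

*Step 1: early rounds.* Their number $t_0$ satisfies $ut_0\le x^{16}w^2/M^4\le w^2$. Since $g\le uM/w$, we get $L\cdot L!\,gt_0\le w$. By Lemma 3 and (8), the early rounds cost at most $w$, and over them
$$\sum|EY|\le w,\qquad\sum EY^2\le w^2 .$$

*Step 2: pairs in late rounds.* The level lies in $[w/M^2,w/L^2]$. Apply Lemma 5 to the powers of two in $[w/M^2,M^3w]$ that are at least 2. All edges in late rounds are then correct. Each window contains some $b$ with $8w_{ij}\le b\le\max(2w/L^2,16w_{ij})$. So the sum of $\sum_{\mathcal P}EU_{ij}$ over late rounds is at most $90\Lambda W$.

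*Step 3: probes in late rounds.* Let $J_t\ge0$ be the sum of $EY$ over late rounds up to $t$. By Step 1, Lemma 4 and Lemma 1(c) with $\lambda=\gamma$, except with probability $x^{-10}$,
$$Q_t\le(1+\gamma)(w^2+wJ_t/2)+x\Lambda\le(1+\gamma)wJ_t/2+3w^2. \tag{9}$$
Put
$$y=\ell+2\Lambda,\qquad H=\sqrt y+\sqrt d,\qquad b=\frac{wH}{2\sqrt y},\qquad b'=\frac{wH}{2\sqrt d}.$$
Then $b\in[w/2,w]$, and
$$\frac1{2b}+\frac1{2b'}=\frac1w,\qquad by+b'd=\frac{wH^2}2 .$$

A heavy epoch has $w<M2^M$, so $\ell\le x$ and $H^2\le5x$. Choose $s$ with $b\le b_s\le(1+\gamma)b$. Then $s\le x\log_2(2w)\le M^2$ and $\Lambda+\log s\le y$.

By Lemma 1(a) and Step 1, except with probability $e^{-d}=2\delta/3$, we always have
$$J_t\le w+Z_t+Q_t/(2b')+(b'+1)d .$$
If Scout does not stop after round $t$, then (5) fails. Using $f_t\le w$, $y+d\le w$ and (9), we get
$$J_t\le3w+\frac{Q_t}w+(1+\gamma)\frac{wH^2}2\le\frac{1+\gamma}2\big(J_t+wH^2\big)+6w .$$
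Thus $J_t\le(1+3\gamma)wH^2+13w\le wH^2+28w$. Allowing for one more round, we always have $J_t\le wH^2+29w$.

*Step 4: duration.* By Steps 2 and 3, the sum of $\sum_{\mathcal P}EU_{ij}+EY$ over late rounds is at most $x^2w$. By Lemma 4, there are at most $x^4w^2/u$ late rounds not given to Split. So if the first $t$ rounds are early or late, then $ut\le4x^4w^2$. This implies
$$f_{t+1}\le x^{-4}\sqrt{u(t+1)}\le w/x .$$
By induction every round is early or late, and Scout stops.

*Step 5: the final level.* If Split finished, Lemma 7(c) gives $f_t\ge\beta'/x^7$. Otherwise (5) holds. Apply Lemma 1(a) to each line in (5). The total failure probability is at most $\sum_{s\le M^2}x^{-10}/s\le2x^{-9}$. Outside that event,
$$f_t<\sum EY\le L!\,gt\le L!\,x^{16}f_t^2/\beta .$$
In both cases $f_t\ge\beta'/M>w/M^2$.

*Step 6: total cost.* Wait costs at most $uT\le w$. Suppose Scout gave $t'\le t/x^{20}$ rounds to Split. If $t'\le T$, they also cost at most $w$. Otherwise $4^sT<t'\le4^{s+1}T$ for a checkpoint $s$ that gave no cut. By Lemmas 3(c) and 7(b), they cost at most
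$$Lgt'\le4Lx^4\sqrt{t'/T}\le4Lf_t\le w .$$
By Lemma 4, the total is at most
$$3w+90\Lambda W+\frac{wH^2+29w}{1-\gamma}\le wH^2+43w+90\Lambda W .$$
Finally, $H^2\le(\sqrt\ell+\sqrt d)^2+2\Lambda+2\sqrt{2\Lambda d}\le(\sqrt\ell+\sqrt d)^2+3\Lambda$. ∎

*Proof of Theorem 3.* Work on the events of Lemmas 6, 7 and 9. We first check their hypotheses by induction.

Frames stay correct by Lemma 7. An aborted Sort has $w>M^3B/x$. So the new level $M^2B$ is at most $w/L^2$, and $w\ge M^2$. The latter gives $w\ge M$ in the next epoch, even if $x$ doubles. Scout preserves $B\le w/L^2$ by Lemmas 8 and 9.

In a heavy epoch, Scout returns $B\ge w/M^2$, so the following Sort never aborts. **There is therefore at most one heavy epoch.**

If $x$ doubles, Lemma 7(b) gives $2^M\le x^8\beta\le w^2$, and so $x\le2\ell$ before doubling. Thus $x\le\bar x:=\max(x_0,4\ell)$ throughout.

There are at most $L-1$ cuts, so each value of $x$ serves at most $L$ epochs. Summing conditional failure probabilities up to the first failure gives at most
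$$2\delta/3+12L/x_0^4\le5\delta/6 .$$

Consider a Sort at level $B$ that is followed by at least two more. The next Sort has level at least $M^2B$ and aborts, so $w\ge M^4B$. By Lemma 6, the first of these costs at most $5\Lambda L^2w/M\le w/x^2$. These costs and those of Lemma 8 sum to at most $w$. The last two Sorts cost at most $90\Lambda W$ each. With Lemma 9, the whole run costs at most
$$w(\sqrt\ell+\sqrt d)^2+O(W\log\bar x).$$

Apply Lemma 1(c) to $r(A_t)/K$, with $\lambda=1/\ell$ and $y=\log(6/\delta)$. Note that $K\ell\le K^2+\ell^2=O(W)$. With probability at least $1-\delta$ we obtain, for a universal $C'\ge1$,
$$\sup_n\mathcal R_n\le w(\sqrt\ell+\sqrt d)^2+C'W\big(\log(L/\delta)+\log\ell\big).$$

It remains to absorb $\log\ell$. With $\theta=4C'L^2/\delta$ we have $\log\ell\le2\log\theta+\sqrt\ell/\theta$. The first term is $O(\log(L/\delta))$. For the second, $W\le L^2w$ gives
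$$C'W\sqrt\ell/\theta\le\delta w\sqrt\ell/4\le2w\sqrt\ell\,\big(\sqrt{\log(2/\delta)}-\sqrt d\big).$$
This proves (3). ∎

## 6. Conclusion

At fixed confidence, the term $6W\log\log n$ of TopRank+ can be reduced to $w\log\log w$, and the constant 1 cannot be lowered. For $\delta<1/4$ the next term has order $w\sqrt{\log\log w}$, so a triple-logarithmic correction is impossible at the optimal leading constant. For fixed $K$, refining only TopRank's edge criterion leaves a factor of order $L$.

The constants in ScoutRank were chosen for the proof and are not practical. We do not claim that the remainder $W\log(L/\delta)$ is optimal. The exact coefficient of the second term at fixed $\delta$ also remains open.
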